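# One Histogram Test of Independence Is Polynomially Competitive with All Rank Tests, with Optimal Exponent 3/2 for Bounded Density Ratios

Claude

*Autonomous unpublished manuscript*

**Abstract:** No independence test is best at every distribution. This paper asks how much a single test must lose. For a dependent pair of real random variables, let $n$ be the sample size required by the best rank test designed with full knowledge of their distribution. We construct one rank test, based on nested equal-frequency histograms and computable in nearly linear time, that detects every such dependence from $O(n^2\log^{10}n)$ observations. If the joint density relative to the product of the marginals is at most $B$, then $O(B^2n^{3/2}\log^{10}n)$ observations suffice. The exponent $3/2$ is optimal for every fixed $B\ge3/2$. No smoothness is assumed, and the test knows neither $n$ nor $B$. The comparison extends from rank tests to all tests that must succeed under every increasing transformation of the two variables. Without a bound on the density ratio, we show only that the optimal exponent lies between $3/2$ and $2$.

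**Keywords:** independence testing; rank test; histogram; copula; no free lunch; competitive analysis

## 1. Introduction

Two random variables can be dependent in infinitely many ways. A statistician who knows the form of the dependence can design a test for it, whereas a general-purpose test must cover all forms at once. Consistency says that a general-purpose test eventually succeeds. It does not say how far that test lags behind the specialist.

Suzuki [1] estimated mutual information by constructing nested equal-frequency histograms, penalizing each by the minimum description length principle, and taking the maximum. The estimate is designed to vanish for large samples exactly when the variables are independent. After an experimental comparison with the Hilbert–Schmidt independence criterion (HSIC) [2], he concluded that independence testing has no free lunch, and asked exactly when the histogram method performs well.

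In an unrestricted comparison, the absence of a free lunch is well established [3,4]. A specialist who knows the marginal scales can read a dependence from the remote digits of a few observations, and no single test can watch all the digits. Equal-frequency histograms, however, use only ranks. This suggests comparing them with a specialist who also sees only ranks but knows everything else.

Let $n^*(P)$ be the smallest sample size at which some rank test distinguishes the distribution $P$ from independence. Let $B(P)$ be the essential supremum of $dP/d(P_X\times P_Y)$, which may be infinite. We construct a single rank test that detects every dependent $P$ from

$$
C\,\min\{B(P)^2\,n^*(P)^{3/2},\ n^*(P)^2\}\,\log^{10}n^*(P)\tag{1}
$$

observations, where $C$ is an absolute constant. We also prove that no test achieves an exponent below $3/2$, even on the distributions with $B(P)\le3/2$. Thus, for bounded density ratios, the price of not knowing the dependence is determined up to logarithmic factors.

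Earlier guarantees are of a different kind. Minimax results [5–7] concern the worst distribution in a prescribed class, such as a smoothness class. Efficiency calculations [8] compare particular statistics in an asymptotic regime. Bound (1) compares one test with all rank tests, separately at each distribution and at finite sample sizes.

The theory of permutation limits relates rank patterns to copulas [9], and the null fluctuations of patterns of fixed size are understood [10]. Here the pattern size is unbounded. Replacing observations one at a time shows that a dependence detectable from $n$ ranks changes the probability of some rectangle by at least order $n^{-3}$. This elementary argument gives exponent $6$ for a test of Kolmogorov–Smirnov type.

The closest precedent is the competitive testing of Acharya et al. [11], whose viewpoint we adopt. They compared discrete two-sample tests with the best test invariant under all relabelings of the alphabet, and obtained upper and lower exponents $3/2$ and $7/6$. Such tests see only coincidences between observations, whereas a rank test sees an entire permutation. We know of no previous sharp competitive exponent for rank tests of independence.

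The ingredients of our test are familiar: nested histograms [1], scanning over rectangles [12], and unbiased estimation of squared distances [13]. The main contribution is a converse, Theorem 2: whenever any rank test detects a dependence, an explicit function of the squared histogram discrepancies must be large.

Section 2 fixes the definitions. Section 3 gives the algorithm and its properties. Section 4 proves the lower bound, extends the comparison to tests that use magnitudes, and bounds the execution time. Section 5 lists what remains open, and the Appendix proves Theorem 2.

Logarithms are natural. The letters $C$ and $c$ denote positive absolute constants whose values may change.

## 2. Background

### 2.1. Rank Tests and Copulas

Let $(X_i,Y_i)$ be independent observations from a distribution $P$ on $\mathbb R^2$. Ties are broken at random, independently in the two coordinates, so discrete and mixed variables are allowed.

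By the distributional transform [14], the ranks are then those of a sample $(U_i,V_i)$ from a *copula* $Q$, that is, a probability measure on $[0,1]^2$ with uniform marginals. Let $\lambda$ be Lebesgue measure on the square, and put $h:=Q-\lambda$. The variables are independent if and only if $h=0$. If $B(P)\le B$, then $Q$ has a density bounded by $B$.

A *rank test* of size $n$ is a rejection probability $f\in[0,1]$ that depends only on the two rank vectors of $n$ observations. Its *advantage* is $E_Qf-E_\lambda f$. Define

$$
n^*(P):=\min\{n:\text{some rank test of size }n\text{ has advantage at least }1/2\}.
$$

The test in this definition may depend on $P$ and may take any amount of computation. We have $n^*(P)\ge2$. Moreover, $n^*(P)<\infty$ for every dependent $P$, because the empirical distribution of the normalized ranks converges to $Q$.

### 2.2. Nested Histograms

A *grid* specifies, for each axis and each level $j\ge0$, a partition of $[0,1]$ into $2^j$ intervals, each of which is the union of two intervals of level $j+1$. The grid is *regular* if every interval of level $j$ has length between $2^{-j-1}$ and $2^{-j+1}$. A *cell* of level $(j,j')$ is a product of intervals of these levels.

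Let $R$ be a cell of level $(r,r')$, where $r\le j$ and $r'\le j'$. With $A$ ranging over the cells of level $(j,j')$, put

$$
D_{j,j'}(R):=\sum_{A\subset R}h(A)^2,\qquad \tau_{j,j'}(R):=2^{-(r+r'+j+j')/2}.
$$

On a regular grid,

$$
\sum_{A\subset R}\lambda(A)^2\le\lambda(R)\max_A\lambda(A)\le16\,\tau_{j,j'}(R)^2.\tag{2}
$$

## 3. A Test That Competes with All Rank Tests

### 3.1. Proposed Algorithm

Given $N$ observations, let $q$ be the least odd integer with $q\ge48\log N$. Let $m=2^{j_*}$ be the largest power of two with $7mq\le N$. We assume that $N$ is large enough that $m\ge2$.

1. **Construct the grid.** Set aside $mq-1$ pilot observations. On each axis, cut at their order statistics of ranks $q,2q,\dots,(m-1)q$. This gives level $j_*$. Merge neighboring intervals in pairs to obtain the coarser levels.

2. **Estimate the discrepancies.** Form $q$ batches of $6m$ further observations, and halve each batch. In each half, keep $m$ observations intact. From the other $2m$, form $m$ mismatched pairs, each taking its first coordinate from one observation and its second from another, with no observation used twice. Let $\hat h_1(A)$ be the relative frequency of $A$ among the intact pairs of the first half, minus that among its mismatched pairs. Define $\hat h_2(A)$ from the second half. For $j,j'\le j_*$, put
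$$
\hat D_{j,j'}(R):=\sum_{A\subset R}\hat h_1(A)\hat h_2(A).
$$

3. **Take the maximum.** With the median taken over the batches, let
$$
S_N:=\max\Big\{0,\ \max_{j,j',R}\Big[\operatorname{median}\hat D_{j,j'}(R)-\frac{16\,\tau_{j,j'}(R)}m\Big]\Big\}.
$$
Declare dependence if $S_N>0$.

Only comparisons within each coordinate are used, so this is a rank test. For the analysis, we apply it to $(U_i,V_i)$ and extend the grid beyond level $j_*$ by bisection.

### 3.2. Properties

We establish three claims:

1. Under independence, $S_N=0$ with high probability.
2. A dependence visible to any rank test produces a large histogram discrepancy.
3. The algorithm detects the dependence at the sample size (1).

**Lemma 1.** *The grid is regular with probability at least $1-N^{-5}$.*

**Proof.** It suffices to check level $j_*$. Each interval there has length distributed as the $q$-th order statistic of $mq-1$ uniform variables. By Chernoff's inequality, both
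$$
\Pr\{\mathrm{Bin}(mq-1,1/(2m))\ge q\}\quad\text{and}\quad\Pr\{\mathrm{Bin}(mq-1,2/m)\le q-1\}
$$
are at most $e^{-q/8}\le N^{-6}$. Sum over the $2m$ intervals and use $4m\le N$. $\square$

**Lemma 2.** *Condition on a pilot sample that gives a regular grid. Fix $j,j'\le j_*$ and $R$, and omit them from the notation.*

*(a) If $h=0$, then $\operatorname{median}\hat D\le16\tau/m$ with probability at least $1-N^{-6}$.*

*(b) If $D\ge2000(\tau/m+m^{-2})$, then $\operatorname{median}\hat D>16\tau/m$ with probability at least $1-N^{-6}$.*

**Proof.** The vectors $\hat h_1$ and $\hat h_2$ are independent and have mean $(h(A))_A$. Their common covariance matrix is dominated by $m^{-1}\operatorname{diag}(Q(A)+\lambda(A))$. Put $b^2=\sum_{A\subset R}(Q(A)+\lambda(A))^2$. By (2), $b\le\sqrt D+8\tau$, and
$$
E\hat D=D,\qquad \operatorname{Var}\hat D\le\frac{2Db}m+\frac{b^2}{m^2}.
$$

In case (a), the standard deviation is at most $8\tau/m$. In case (b), we have $b/(mD)\le0.03$, so the standard deviation is at most $D/4$, while $D/2>16\tau/m$. In either case, Chebyshev's inequality shows that a batch falls on the wrong side of the threshold with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-q/8}\le N^{-6}$. $\square$

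**Theorem 1.** *If $X$ and $Y$ are independent, then $\Pr\{S_N>0\}\le N^{-2}$.*

**Proof.** There are at most $(j_*+1)^2(2m)^2\le N^2$ triples $(j,j',R)$. Apply Lemmas 1 and 2(a). $\square$

To motivate the second claim, note that $n$ ranks determine the distance between two points that are $\ell$ apart only to within about $\sqrt{\ell/n}$. A detail of width $s$ should therefore be visible only through points lying in a common window of length about $ns^2$.

For a sample size $n$, let $M=4^{j_-}$ be the least power of four with $M\ge512\,n\log n$. Let $2^{j_+}$ be the least power of two that is at least $8n^2$. For $j_-\le j<j_+$, define the *window level*
$$
w(j):=\min\{j,\ 2(j-j_-)\},\qquad\text{so that}\qquad 2^{-w(j)}=\max\{2^{-j},M4^{-j}\}.
$$
With $R$ ranging over the cells of level $(w(j),w(j'))$, put
$$
\Theta_{j,j'}:=\Big(2^{w(j)+w(j')}\sum_RD_{j+1,j'+1}(R)^2\Big)^{1/2},\qquad \Theta:=\max_{j_-\le j,j'<j_+}\Theta_{j,j'}.\tag{3}
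$$

**Theorem 2.** *There are absolute constants $n_0$ and $c>0$ with the following property. Let $Q$ be any copula, and let $n\ge n_0$. If some rank test of size $n$ has advantage at least $1/2$, then on every regular grid,*
$$
\Theta\ge\frac c{n^2\log^9n}.
$$

The proof is in the Appendix.

**Theorem 3.** *There is an absolute constant $C_0$ with the following property. Let $P$ be any dependent distribution on $\mathbb R^2$, and write $n=n^*(P)$ and $B=B(P)\in[1,\infty]$. If*
$$
N\ge C_0\min\{B^2n^{3/2},\,n^2\}\log^{10}n,
$$
*then $\Pr\{S_N>0\}\ge1-N^{-2}$.*

**Proof.** A test may ignore observations, so by enlarging $C_0$ we may replace $n$ with $\max\{n,n_0\}$. Since $m\ge cN/\log N$, we have
$$
m\ge C_1\min\{B^2n^{3/2},n^2\}\log^9n,\tag{4}
$$
where $C_1$ can be made arbitrarily large by the choice of $C_0$.

By Lemmas 1 and 2(b), it suffices to derive a contradiction from the assumption that the grid is regular and
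$$
D_{j,j'}(R)<2000\big(\tau_{j,j'}(R)/m+m^{-2}\big)\quad\text{for all }j,j'\le j_*\text{ and all }R.\tag{5}
$$
Fix $j,j'$ in (3). Write $D=D_{j+1,j'+1}$, $\tau=\tau_{j+1,j'+1}$, $K=2^{j+j'}$ and $a=2^{-w(j)-w(j')}$. There are $1/a$ cells $R$ in the sum, and each has $\tau(R)=\frac12\sqrt{a/K}$. Also,
$$
a\ge1/K,\qquad a\ge M^2/K^2.
$$

*Case 1: the minimum in (4) is $n^2$.* Then $j_+\le j_*$, so (5) applies and $\sqrt K\le m$. Hence
$$
\Theta_{j,j'}\le a^{-1/2}D([0,1]^2)\le C\sqrt K\Big(\frac1{m\sqrt K}+\frac1{m^2}\Big)\le\frac Cm.
$$

*Case 2: the minimum is $B^2n^{3/2}$.* Then $|h(A)|\le B\lambda(A)$, so (2) gives $D\le16B^2\tau^2$.

If $j,j'<j_*$, combine this with (5) and the inequality $\min\{m^{-2},B^2\tau^2\}\le B\tau/m$. We obtain $D\le CB\tau/m$, both for the cells $R$ and for the whole square. Therefore
$$
\Theta_{j,j'}^2\le\frac1a\,D([0,1]^2)\max_RD(R)\le\frac{CB^2}{m^2K\sqrt a}\le\frac{CB^2}{m^2M}.
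$$
If $\max\{j,j'\}\ge j_*$, then $K\ge m\sqrt M$. The bound $D(R)\le4B^2a/K$ now gives $\Theta_{j,j'}\le4B^2/K$. In both situations, $\Theta_{j,j'}\le CB^2/(m\sqrt n)$.

In each case, (4) yields $\Theta\le C/(C_1n^2\log^9n)$. This contradicts Theorem 2 when $C_1$ is large. $\square$

By Theorems 1 and 3 and the Borel–Cantelli lemma, $S_N$ also has the property sought in [1]. For every $P$, almost surely for all large $N$, we have $S_N=0$ if and only if $X$ and $Y$ are independent.

## 4. Comparison with Other Independence Tests

### 4.1. Can the Exponent Be Improved?

The next proof uses Ingster's random-sign method [5], at the finest scale that ranks can still locate.

**Theorem 4.** *There is a constant $c>0$ such that the following holds for all large $n$. For every test on $N\le cn^{3/2}$ observations, whether or not it uses only ranks, there is a distribution $P$ with uniform marginals such that $B(P)\le3/2$, $n^*(P)\le n$, and the advantage of the test is at most $1/10$.*

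**Proof.** Put $\nu=\lfloor n/3\rfloor$, $k=\lfloor\sqrt\nu/(64\pi)\rfloor$ and $\epsilon=100/\sqrt\nu$. For large $n$, we have $k\ge1$ and $\epsilon\le1/2$. Divide the unit square into $k\times k$ equal squares. For signs $\sigma=(\sigma_{ab})$, define
$$
g_\sigma(x,y)=\sigma_{ab}\sin(2\pi kx)\sin(2\pi ky)\quad\text{on square }(a,b).
$$
This function is $2\pi k$-Lipschitz in each variable, and $\int g_\sigma^2=1/4$. Let $P_\sigma$ be the copula with density $1+\epsilon g_\sigma$.

We first show that $n^*(P_\sigma)\le n$. Use $\nu$ observations to form the marginal empirical distribution functions $\hat F$ and $\hat G$, and put $\hat g(x,y)=g_\sigma(\hat F(x),\hat G(y))$. By the Dvoretzky–Kiefer–Wolfowitz inequality [15], both have uniform error at most $2/\sqrt\nu$, except with probability $4e^{-8}$. In that event, $\|\hat g-g_\sigma\|_\infty\le1/8$.

Average $\hat g(X,Y)-\hat g(X,Y')$ over $\nu$ disjoint pairs $(X,Y),(X',Y')$ of further observations. This is a rank statistic. Given $\hat F$ and $\hat G$, its variance is at most $4/\nu$. Its conditional mean is zero under independence. Under $P_\sigma$, on the above event, the mean is $\epsilon\int\hat gg_\sigma\ge\epsilon/8$. With threshold $\epsilon/16$, Chebyshev's inequality bounds each error probability by $0.11$.

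Now choose $\sigma$ uniformly at random, and let $\sigma'$ be an independent copy. The likelihood ratio of the resulting mixture of $N$-samples has second moment under $\lambda^N$ equal to
$$
E\Big(1+\frac{\epsilon^2}{4k^2}\sum_{a,b}\sigma_{ab}\sigma'_{ab}\Big)^N\le\Big(\cosh\frac{N\epsilon^2}{4k^2}\Big)^{k^2}\le\exp\frac{N^2\epsilon^4}{32k^2}.
$$
If $N\le k/\epsilon^2$, the total variation distance from $\lambda^N$ is at most $\frac12(e^{1/32}-1)^{1/2}<1/10$. Some $\sigma$ therefore gives advantage at most $1/10$. Finally, $k/\epsilon^2\ge cn^{3/2}$. $\square$

### 4.2. Tests That Use Magnitudes

Some restriction on the specialist is necessary. In the preceding construction, take $\epsilon=1/2$ and let $k$ grow. A test that knows $\sigma$ and the marginal scales needs only a bounded number of observations. In contrast, every test on at most $4k$ observations fails for some $\sigma$.

Knowledge of the marginal scales is the only thing that the restriction to ranks removes. We show this by a Ramsey argument of the kind used for order-based tests in [16].

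**Theorem 5.** *Let $Q$ be a copula, and let $\phi:(\mathbb R^2)^n\to[0,1]$ be Borel measurable. Suppose that $\phi((a(U_i),b(V_i))_{i\le n})$ has advantage at least $\gamma$ for all strictly increasing $a,b:(0,1)\to\mathbb R$. Then some rank test of size $n$ has advantage at least $\gamma$.*

**Proof.** Fix $\delta\in(0,1)$ and an integer $K\ge n^2/\delta$. Color each pair of $n$-element sets of reals by the values of $\phi$, rounded to precision $\delta$, at all their orderings. The product Ramsey theorem [17] gives $K'$ such that any two sets of $K'$ reals contain subsets $a_1<\dots<a_K$ and $b_1<\dots<b_K$ on which this coloring is constant. On samples from these subsets without ties, $\phi$ is within $\delta$ of a rank test $f$.

Draw the two sets of $K'$ reals independently and uniformly from $[0,1]$. Fix any ordered choice of $n$ distinct members from each, and perturb the resulting sample by $\eta(U_i,V_i)_{i\le n}$. By continuity of translation in $L^1$, the expected absolute change in $\phi$ tends to zero as $\eta\to0$, under both $Q^n$ and $\lambda^n$. We can therefore fix the two sets and $\eta>0$ so that the members of each set are more than $\eta$ apart, and these expected changes sum to at most $\delta$ over all choices and both laws.

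Take the Ramsey subsets, and define
$$
a(u)=a_{\lceil Ku\rceil}+\eta u,\qquad b(v)=b_{\lceil Kv\rceil}+\eta v.
$$
These maps are strictly increasing. Under either law, two observations share an index on some axis with probability at most $n^2/K\le\delta$. The expectations of the transformed $\phi$ and of $f$ thus differ by at most $3\delta$, so $f$ has advantage at least $\gamma-6\delta$. The set of rank tests of size $n$ is compact, so we may let $\delta\to0$. $\square$

Theorem 3 therefore also compares $S_N$ with HSIC, for any kernel and any calibration, whenever HSIC is required to detect the dependence on all marginal scales.

### 4.3. Execution Time

For each batch and each pair of levels, only $O(m)$ cells are occupied. Grouping them by the cells $R$ of a given level takes $O(m\log m)$ operations by sorting. There are $O(\log^4N)$ choices of $(j,j',r,r')$, and $qm\le N$. The total time is $O(N\log^5N)$.

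## 5. Concluding Remarks

Once the marginal scales are unknown, the no-free-lunch phenomenon for real variables has only a polynomial cost. One histogram test needs at most about the square of the specialist's sample size at every distribution. For bounded density ratios, it needs about the $3/2$ power, and no test has a smaller exponent.

We have not determined the optimal exponent for unbounded or singular copulas. Theorem 2 holds for them, but the term $m^{-2}$ in (5), which represents cells too light to be hit repeatedly, can no longer be absorbed, and levels finer than $j_*$ are no longer controlled. We have not optimized the constants or the logarithms. Our results concern $S_N$, and we do not claim them for the penalized estimator of [1].

## Appendix. Proof of Theorem 2

We expand the advantage into interactions of order $t$ and show that each is nearly a piecewise polynomial of low degree. Such a polynomial responds to a fine detail at one observation only to the extent that another of the $t$ observations, or the boundary, is nearby. A moment inequality then counts the configurations in which this happens.

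Throughout, $n$ is large. Unmarked norms and inner products are those of $L^2$ with Lebesgue measure.

### A.1. Reduction to Piecewise Polynomials

Let $\bar Q$ spread the mass of each cell of level $(j_+,j_+)$ uniformly over that cell, and write its density as $1+\bar h$. Couple samples from $Q$ and $\bar Q$ so that corresponding points occupy the same cell. Their ranks agree unless two points share a row or a column, which has probability at most $n^22^{1-j_+}\le1/4$. Hence some rank test $f$ satisfies $E_{\bar Q}f-E_\lambda f\ge1/4$. Because the marginals are uniform,
$$
\|\bar h\|^2\le\sup(1+\bar h)\le2^{j_++1}\le32n^2.
$$

We may symmetrize $f$ in its $n$ arguments $z_i=(x_i,y_i)$. Its Hoeffding components under $\lambda$ [18] are
$$
f_t(z_1,\dots,z_t)=\sum_{H\subset\{1,\dots,t\}}(-1)^{t-|H|}E_\lambda[f\mid z_i,\ i\in H].
$$
Orthogonality of these components, and expansion of $\prod_i(1+\bar h(z_i))$, give
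$$
\binom nt\|f_t\|^2\le1,\qquad \sum_{t=1}^n\binom nt\langle f_t,\bar h^{\otimes t}\rangle\ge\frac14.\tag{A1}
$$

A *chamber* of $[0,1]^t$ is a set on which the order of the coordinates is fixed. On a chamber, the *gaps* $g_0,\dots,g_t$ between $0$, the sorted coordinates and $1$ range over a simplex. Put
$$
d=\lceil4\sqrt{nt\log n}\rceil,\qquad\text{so that}\qquad t\le d,\quad 8d^2\le Mt.\tag{A2}
$$
Let $\mathcal V_t$ be the space of functions that, on each product of an $x$-chamber and a $y$-chamber, are polynomials of total degree at most $d$ in $x$ and at most $d$ in $y$. Let $T_t$ be the orthogonal projection of $f_t$ onto $\mathcal V_t$.

**Lemma A1.** $\|f_t-T_t\|\le2^{t+1}n^{-4t}$.

**Proof.** We use the eigenvalues of the Bernstein–Durrmeyer operator [19] and recall their derivation.

Fix $H$ with $|H|=s\ge1$, and fix the orders of its points on both axes. The numbers $\kappa=(\kappa_0,\dots,\kappa_s)$ of remaining points in the $x$-gaps are multinomial with parameters $n-s$ and $g$. The same holds independently for the $y$-gaps. Given both count vectors, the law of the ranks does not depend on the gap lengths. Thus
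$$
E_\lambda[f\mid z_i,\ i\in H]=(\mathcal B\otimes\mathcal B)\varphi
$$
for some $0\le\varphi\le1$, where $\mathcal B\psi(g)=E[\psi(\kappa)\mid g]$.

Give $g$ the uniform distribution, and regard $\mathcal B$ as a contraction between the $L^2$ spaces of $\kappa$ and $g$. The law of $g$ given $\kappa$ is Dirichlet with parameters $\kappa_i+1$. The moment formulas for these two laws show that $\mathcal B\mathcal B^*$ maps a monomial of degree $k$ to $\mu_k$ times itself plus terms of lower degree, where
$$
\mu_k=\prod_{i=1}^k\frac{(n-s-i+1)_+}{n+i}\le e^{-k^2/(2n)}.
$$
By self-adjointness, $\mu_k$ is its eigenvalue on the orthogonal polynomials of degree $k$. If $\Pi$ projects onto degree at most $d$, then $\|(I-\Pi)\mathcal B\|\le e^{-d^2/(4n)}\le n^{-4t}$.

Applying this on both axes, each of the $2^t$ terms of $f_t$ lies within $2n^{-4t}$ of $\mathcal V_t$. $\square$

Replacing $f_t$ by $T_t$ changes the sum in (A1) by at most $\sum_{t\ge1}2(12/n^2)^t\le1/8$. Consequently,
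$$
\binom nt\|T_t\|^2\le1,\qquad\sum_{t=1}^n\binom nt\langle T_t,\bar h^{\otimes t}\rangle\ge\frac18.\tag{A3}
$$

### A.2. A Weighted Derivative Inequality

Since the gaps sum to one, every polynomial of degree at most $d$ on the simplex $\Delta$ is the restriction of a homogeneous polynomial of degree $d$ in $g_0,\dots,g_t$.

**Lemma A2.** *Assume (A2). Let $p$ be homogeneous of degree $d$, and let $\beta\in\{0,1,2\}^{t+1}$. Let each $\chi_i$ be either the constant $1$ or a function $\chi_i(g)=(Ms_i)^{-1}1\{g\le4s_i\}$ with $0<s_i\le1/M$. Then*
$$
\int_\Delta|\partial^\beta p|^2\prod_{i=0}^t(g_i/M)^{\beta_i}\chi_i(g_i)\le C^t\int_\Delta p^2.
$$

**Proof.** We may assume $|\beta|\le d$. Put $\eta=t/d\le1$ and $\rho_0=\eta M$. By (A2), $\rho_0\ge2(2d+t+1)$.

First consider a polynomial $v=\sum_ka_k\mathcal L_k$ in one variable, expanded in the Laguerre polynomials, which are orthonormal for $e^{-g}dg$ on $(0,\infty)$. We use two classical facts [20, Chapter 22]. The $b$-th derivatives of the $\mathcal L_k$ are orthogonal for $g^be^{-g}dg$, with squared norms $k(k-1)\cdots(k-b+1)$. They are also bounded in absolute value by $\binom kbe^{g/2}$.

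We claim that for $b\in\{0,1,2\}$ and either type of $\chi$,
$$
\int_0^\infty(\eta g)^b\chi(g/\rho_0)\,v^{(b)}(g)^2e^{-g}dg\le C\sum_ke^{2\eta k}a_k^2.\tag{A4}
$$
For $\chi=1$, the left side is at most $\sum_k(\eta k)^ba_k^2$, which proves the claim. In the other case, $\chi(g/\rho_0)$ is supported in $[0,4\eta]$ and has integral $4\eta$. By the Cauchy–Schwarz inequality, the left side is at most
$$
C\eta\Big(\sum_k(\eta k)^b|a_k|\Big)^2\le C\Big(\eta\sum_k(\eta k)^{2b}e^{-2\eta k}\Big)\sum_ke^{2\eta k}a_k^2.
$$
The factor in parentheses is bounded, so (A4) follows.

Inequalities between positive semidefinite quadratic forms are preserved by tensor products. The Laguerre expansion of $p$ has total degree at most $d$. Integrating over the positive orthant, we therefore have
$$
\int|\partial^\beta p|^2\prod_i(\eta g_i)^{\beta_i}\chi_i(g_i/\rho_0)\,e^{-\sum g_i}\le C^{t+1}e^{2t}\int p^2e^{-\sum g_i}.
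$$

Write $g=\rho\bar g$ with $\bar g\in\Delta$. The radial integral on the right is $\Gamma(2d+t+1)$. On the left, keep only $\rho\le\rho_0$, where $\chi_i(g_i/\rho_0)\ge\chi_i(\bar g_i)$. By Markov's inequality for a gamma variable, the remaining radial integral is at least
$$
\tfrac12\Gamma(2d-|\beta|+t+1)\ge\tfrac12\rho_0^{-|\beta|}\Gamma(2d+t+1).
$$
Since $\eta/\rho_0=1/M$, the lemma follows. $\square$

### A.3. Cancellation at Isolated Points

On either axis, let $E_j$ average over the intervals of level $j$. Put $\Delta_{j_-}=E_{j_-+1}$, and $\Delta_j=E_{j+1}-E_j$ for $j_-<j<j_+$. Then
$$
\bar h=\sum_{j_-\le j,j'<j_+}u_{j,j'},\qquad u_{j,j'}:=(\Delta_j\otimes\Delta_{j'})\bar h.
$$
Let $R$ be a cell of level $(r,r')$ with $r\le j$ and $r'\le j'$. The orthogonal projection $\Delta_j\otimes\Delta_{j'}$ commutes with restriction to $R$. Hence, with $A$ of level $(j+1,j'+1)$,
$$
\int_Ru_{j,j'}^2\le\sum_{A\subset R}\frac{h(A)^2}{\lambda(A)}\le16\cdot2^{j+j'}D_{j+1,j'+1}(R).\tag{A5}
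$$

Fix levels $(j_i,j_i')$ for $i=1,\dots,t$, and write $u_i=u_{j_i,j_i'}$.

Say that $i$ is *$r$-crowded* at $x\in[0,1]^t$ if the level-$r$ interval of $x_i$ touches $0$ or $1$, or is equal or adjacent to the level-$r$ interval of another coordinate. This property is inherited by smaller $r$, and it always holds for $r=0$. Let $r_i(x)$ be the largest $r\le w(j_i)$ for which $i$ is $r$-crowded, and put
$$
\omega_i(x):=\big(M4^{-j_i}2^{r_i(x)}\big)^{1/2}\le1.
$$
Define $r_i'(y)$ and $\omega_i'(y)$ in the same way on the second axis.

**Lemma A3.** *For $T\in\mathcal V_t$,*
$$
\langle T,u_1\otimes\dots\otimes u_t\rangle^2\le C^t\|T\|^2\int\prod_{i=1}^tu_i(x_i,y_i)^2\,\omega_i(x)\,\omega_i'(y)\,dx\,dy.
$$

**Proof.** Write $s_i=2^{-j_i}$, and let $G(x)=\{i:r_i(x)<w(j_i)\}$ be the set of isolated indices. Inside the chambers, define
$$
\mathcal DT(x)=\Big(\prod_{i\in G(x)}s_i\frac\partial{\partial x_i}\Big)T(x).
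$$
Define $\mathcal D'$ likewise for $y$.

*Step 1: integration by parts.* Fix a box $I_1\times\dots\times I_t$, with $I_i$ of level $j_i$. Let $F$ be the set of indices that are isolated nowhere in this box. We claim that, on the box, $G(x)$ depends only on $(x_i)_{i\in F}$.

To see this, take $i\notin F$ and $k\ne i$. The coordinate $x_k$ does not affect whether $k$ is isolated, because $w(j_k)\le j_k$. The coordinate $x_i$ affects it only through the event that $x_i$ and $x_k$ lie in equal or adjacent intervals of level $w(j_k)$. If $j_i\ge w(j_k)$, this event is constant on the box. If $j_i<w(j_k)$ and the event occurs somewhere, then the two intervals of level $w(j_i)$ are equal or adjacent throughout the box. This would put $i$ in $F$. The claim follows.

Fix the coordinates in $F$, which determines $G$, and then fix the other coordinates outside $G$. As the coordinates in $G$ vary, no $I_i$ with $i\in G$ contains another coordinate. We therefore remain in one chamber, where $T$ is a polynomial.

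For $i\in G$, we have $w(j_i)>0$, and hence $j_i>j_-$. As a function of $x_i\in I_i$, the function $u_i$ is then a multiple of a mean-zero function $\psi$ that is constant on each child of $I_i$. The primitive of $\psi$ vanishes at both endpoints. It is bounded pointwise by $s_i|\psi|$, since each child has length at most $s_i$.

Integrate by parts in all isolated coordinates, on both axes, and sum over the boxes. This gives
$$
|\langle T,u_1\otimes\dots\otimes u_t\rangle|\le\int|\mathcal D\mathcal D'T|\prod_i|u_i|.\tag{A6}
$$

*Step 2: the weighted norm.* We show that a chamberwise polynomial $T(x)$ of degree at most $d$ satisfies
$$
\int\frac{|\mathcal DT|^2}{\prod_i\omega_i}\,dx\le C^t\int T^2\,dx.\tag{A7}
$$
On a chamber, write $T=p(g)$ with $p$ homogeneous. The derivative $\partial/\partial x_i$ is the difference of the derivatives in the two gaps adjacent to $x_i$. There are three kinds of indices.

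- If $i\in G$, then $i$ is not $(r_i+1)$-crowded, so each adjacent gap satisfies $g\ge2^{-r_i-2}$. Thus $s_i^2/\omega_i\le s_i^2/\omega_i^2=2^{-r_i}/M\le4g/M$.
- If $i\notin G$ and $j_i\le2j_-$, then $\omega_i=1$.
- If $i\notin G$ and $j_i>2j_-$, then $s_i<1/M$ and $\omega_i=(Ms_i)^{1/2}$. Some adjacent gap is at most $4s_i$. Assign $i$ to such a gap.

At most two indices are assigned to a gap $g$. If $s$ is the smallest of their values $s_i$, the product of their factors $1/\omega_i$ is at most $(Ms)^{-1}1\{g\le4s\}$.

There are at most $4^t$ choices of $G$ and the assignment. For each, $\mathcal DT$ expands into at most $2^t$ gap derivatives, and no gap is differentiated more than twice. Applying Lemma A2 to each term proves (A7).

The tensor product of (A7) for the two axes gives
$$
\int\frac{|\mathcal D\mathcal D'T|^2}{\prod_i\omega_i\omega_i'}\le C^t\|T\|^2.
$$
Apply the Cauchy–Schwarz inequality to (A6). $\square$

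### A.4. Counting Crowded Configurations

Let $L=j_++1$, which is of order $\log n$.

**Lemma A4.** *Fix integers $0\le r_i,r_i'\le j_+$. Let $\Omega$ be the set of $(x,y)$ at which every $i$ is $r_i$-crowded in $x$ and $r_i'$-crowded in $y$. With $R$ of level $(r_i,r_i')$, put $H_i=\big(\sum_R(\int_Ru_i^2)^2\big)^{1/2}$. Then*
$$
\int_\Omega\prod_iu_i(x_i,y_i)^2\le(CL^2t)^t\prod_iH_i.
$$

**Proof.** Call a pair $v=(r,e)$ a *site* if $0\le r\le j_+$ and $e$ is an endpoint of a level-$r$ interval on the first axis. Put $\xi_v=1$ if $e\in\{0,1\}$. At the other sites, let the $\xi_v$ be independent, equal to $2$ with probability $1/3$ and to $-1$ otherwise. These variables have mean zero, and $E\xi_v^k\ge1$ for all $k\ge2$.

For $x\in[0,1]$, let $V(x)$ consist of the $2L$ sites given by the endpoints of its intervals. Define
$$
\Xi_r(x)=\sum_{v\in V(x)\text{ of level }r}\ \xi_v\prod_{v'\in V(x)\setminus\{v\}}\Big(1+\frac{\xi_{v'}}L\Big).
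$$
We claim that
$$
E\prod_{i=1}^t\Xi_{r_i}(x_i)\ge L^{-t}\,1\{\text{every }i\text{ is }r_i\text{-crowded at }x\}.\tag{A8}
$$

Every monomial in the expansion has nonnegative expectation, so it suffices to exhibit one suitable monomial when every $i$ is crowded. For each $i$, choose a leading site $v_i\in V(x_i)$ of level $r_i$ that is either a boundary site or belongs to $V(x_k)$ for some $k\ne i$. If an interior site $v$ is chosen by only one index, take the term $\xi_v/L$ from the product belonging to such a $k$. Take the term $1$ from all other factors. Each interior variable now occurs either not at all or at least twice. The coefficient is at least $L^{-t}$, which proves (A8).

Let $\Xi'$ be an independent construction on the second axis, and put
$$
W_i=\int u_i(x,y)^2\,\Xi_{r_i}(x)\,\Xi'_{r_i'}(y)\,dx\,dy.
$$
By (A8) and Hölder's inequality,
$$
\int_\Omega\prod_iu_i^2\le L^{2t}E\prod_iW_i\le L^{2t}\prod_i\big(EW_i^{2t}\big)^{1/(2t)}.\tag{A9}
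$$

Number the endpoints at each level consecutively, so that each interval has one even and one odd endpoint. Split $W_i$ into four terms according to the parities of the two leading sites. For one such term, condition on all variables except those at levels $r_i$ and $r_i'$ with the chosen parities. The term becomes a bilinear form $\sum_{v,v'}a_{vv'}\xi_v\xi'_{v'}$.

The remaining products are bounded by $(1+2/L)^{2L}\le e^4$ on each axis. Each coefficient is an integral over at most four cells $R$, and each cell contributes to one coefficient. Hence $\sum a_{vv'}^2\le CH_i^2$.

For $p\ge2$, Khintchine's inequality for bounded centered variables gives $\|\sum_va_v\xi_v\|_{L^p}\le C\sqrt p\,(\sum_va_v^2)^{1/2}$. The two boundary sites change only the constant. Applying this on each axis, with Minkowski's inequality in between, bounds the $L^p$ norm of the bilinear form by $CpH_i$. Substitute this in (A9) with $p=2t$. $\square$

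### A.5. Completion of the Proof

Suppose that $r_i\le w(j_i)$ and $r_i'\le w(j_i')$. On the set where $r_i(x)=r_i$ and $r_i'(y)=r_i'$, inequality (A5) gives
$$
\omega_i\omega_i'H_i\le16M\Big(2^{r_i+r_i'}\sum_{R\text{ of level }(r_i,r_i')}D_{j_i+1,j_i'+1}(R)^2\Big)^{1/2}\le16M\Theta.
$$
For the last step, note that $D$ is additive in $R$ and $(a+b)^2\le2(a^2+b^2)$. The expression in parentheses therefore cannot decrease when $r_i$ and $r_i'$ are raised to the window levels.

Split the integral in Lemma A3 according to the at most $L^{2t}$ values of $(r_i(x),r_i'(y))_{i\le t}$, and apply Lemma A4. We obtain
$$
\langle T_t,u_1\otimes\dots\otimes u_t\rangle^2\le(CL^4tM\Theta)^t\|T_t\|^2.
$$
Summing the square roots over the at most $L^{2t}$ choices of $(j_i,j_i')_{i\le t}$ gives
$$
|\langle T_t,\bar h^{\otimes t}\rangle|\le(CL^8tM\Theta)^{t/2}\|T_t\|.
$$
By (A3), $\binom nt\|T_t\|\le\binom nt^{1/2}\le(en/t)^{t/2}$. The powers of $t$ cancel, leaving
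$$
\frac18\le\sum_{t=1}^n(CL^8nM\Theta)^{t/2}.
$$
Hence $L^8nM\Theta\ge c$. Since $L\le C\log n$ and $M\le Cn\log n$, Theorem 2 follows. $\square$
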